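# A Damped Orthant-Wise Quasi-Newton Method with Global and Superlinear Convergence Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthant-wise quasi-Newton methods minimize ℓ₁-regularized convex losses without solving ℓ₁-regularized subproblems. Gong & Ye (2015) proved that every limit point of their method, mOWL-QN, is a minimizer. Their theorem gives no rate and relies on two devices: proximal gradient steps, and an alignment that deletes the uphill components of the quasi-Newton direction. We show that the alignment can force a linear rate even with the exact Hessian, and we determine exactly when both devices can be dropped. For matrices with spectrum in $[\nu,M]$, the resulting method converges on every problem if and only if its backtracking factor exceeds $((\sqrt\kappa-1)/(\sqrt\kappa+1))^2$, where $\kappa=M/\nu$. We then propose a damped method, dOWL-QN, which rescales the uphill components and converges for every backtracking factor. Our analysis gives an $O(1/k)$ rate, and a linear rate under quadratic growth, for these methods and for mOWL-QN. With BFGS updates, dOWL-QN converges Q-superlinearly from any starting point under a second-order condition at the solution, without strict complementarity.

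## 1. Introduction

The ℓ₁ penalty is a standard tool for learning sparse models (Tibshirani, 1996). First-order methods for such problems have cheap iterations but use no curvature information (Beck & Teboulle, 2009). Proximal quasi-Newton methods do use it, and they have global sublinear rates (Scheinberg & Tang, 2016) and local superlinear rates (Lee et al., 2014). However, each of their iterations solves an ℓ₁-regularized quadratic problem.

OWL-QN (Andrew & Gao, 2007) avoids this subproblem. It aligns the signs of a quasi-Newton direction with those of steepest descent and projects the step onto an orthant. Gong & Ye (2015) detailed the errors in its original convergence proof. They added a proximal gradient step, changed the line search, and proved that all limit points of the resulting mOWL-QN algorithm are minimizers. They left its rate as future work. Byrd et al. (2013, Section 5.3) used an orthant-based method with neither alignment nor gradient steps, and they noted that its convergence was unproved.

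Later guarantees use other mechanisms. Keskar et al. (2016) obtain a linear rate on strongly convex problems through a proximal gradient safeguard. Wangni (2018) analyzes a variance-reduced stochastic variant. Chen et al. (2017) and Wu & Xie (2025) obtain superlinear rates from Hessian information once the support has been identified. Superlinear convergence without strict complementarity is known for bound-constrained Newton methods (Lin & Moré, 1999) and, locally, for quasi-Newton methods for structured nonsmooth equations (Sun & Han, 1997). We know of no such result for an orthant-wise method that uses only function values and gradients.

In this paper, we strengthen the theorem of Gong & Ye in three ways. First, we replace its qualitative conclusion by explicit rates under the same assumptions. Second, we find the exact condition under which the alignment and the gradient steps can both be removed. This answers the question of Byrd et al. for backtracking with a fixed factor. Third, we propose a damped method that needs no such condition and, with BFGS updates, converges globally and Q-superlinearly.

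Section 2 reviews mOWL-QN and the limits of its analysis. Section 3 presents the damped method and the convergence theorems. Section 4 gives two examples that establish the negative results, and Section 5 concludes.

## 2. mOWL-QN and Limitations of the Existing Convergence Analysis

We consider

$$\min_{x\in\mathbb R^n}\{f(x)=l(x)+\lambda\|x\|_1\},\tag{1}$$

where $\lambda>0$ and $l$ is convex, bounded from below and has an $L$-Lipschitz gradient. Let $f^*$ be the optimal value and $\mathcal X^*$ the solution set. The level set $\mathcal L=\{x:f(x)\le f(x^0)\}$ is compact.

### 2.1. Basics of mOWL-QN

Let $\sigma$ be the sign function. Set $\pi_i(x;y)=x_i$ if $\sigma(x_i)=\sigma(y_i)$, and $\pi_i(x;y)=0$ otherwise. The pseudo-gradient $\diamond f(x)$ is the element of $\partial f(x)$ of least norm. We write

$$v^k=-\diamond f(x^k),\quad s^k=x^{k+1}-x^k,\quad y^k=\nabla l(x^{k+1})-\nabla l(x^k),\quad \Delta_k=f(x^k)-f(x^{k+1}),$$

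and we put $R=\max_{x\in\mathcal L}\operatorname{dist}(x,\mathcal X^*)$ and $V=\sup_{x\in\mathcal L}\|\diamond f(x)\|$. All algorithms stop at a minimizer when $v^k=0$, so we assume $v^k\ne0$.

Let $\xi_i^k=\sigma(x_i^k)$ if $x_i^k\neq0$, and $\xi_i^k=\sigma(v_i^k)$ otherwise. The free set is $\mathcal F^k=\{i:\xi_i^k\ne0\}$, and

$$v_i^k=-(\nabla_il(x^k)+\lambda\xi_i^k)\ \ (i\in\mathcal F^k),\qquad v_i^k=x_i^k=0\ \ (i\notin\mathcal F^k).\tag{2}$$

The map $\pi(\cdot;\xi^k)$ is the Euclidean projection onto $\mathcal O^k=\{x:\sigma(x_i)\in\{0,\xi^k_i\}\text{ for all }i\}$. Define $D(x,x')=l(x)-l(x')-\nabla l(x')^T(x-x')$. Since $\|x\|_1=(\xi^k)^Tx$ on $\mathcal O^k$, we have, as in Proposition 4 of Gong & Ye,

$$f(x)=f(x^k)-(v^k)^T(x-x^k)+D(x,x^k),\qquad x\in\mathcal O^k.\tag{3}$$

We also use the standard bounds (Nesterov, 2004, Theorem 2.1.5)

$$\frac1{2L}\|\nabla l(x)-\nabla l(x')\|^2\le D(x,x')\le\frac L2\|x-x'\|^2.\tag{4}$$

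Fix $\alpha_0>0$ and $\beta,\gamma\in(0,1)$. Each line search tries $\alpha=\alpha_0\beta^m$ for $m=0,1,\dots$ and takes the first trial point $x^k(\alpha)$ that passes its test. OWL-QN computes $d^k=H^kv^k$, aligns it to $p^k=\pi(d^k;v^k)$, and uses $x^k(\alpha)=\pi(x^k+\alpha p^k;\xi^k)$ with the test

$$f(x^k(\alpha))\le f(x^k)-\gamma(v^k)^T(x^k(\alpha)-x^k).\tag{5}$$

mOWL-QN has a further parameter $\epsilon>0$. If no index satisfies both $x_i^kv_i^k<0$ and $|x_i^k|\le\min(\|v^k\|,\epsilon)$, it takes a QN-step with the trial points of OWL-QN. Otherwise it takes a GD-step, whose trial point is $x^k-\alpha\nabla l(x^k)$ soft-thresholded at level $\alpha\lambda$. The tests are

$$\text{QN-step: } f(x^k(\alpha))\le f(x^k)-\gamma\alpha(v^k)^Td^k,\tag{6}$$

$$\text{GD-step: } f(x^k(\alpha))\le f(x^k)-\frac{\gamma}{2\alpha}\|x^k(\alpha)-x^k\|^2.\tag{7}$$

Gong & Ye safeguard the symmetric L-BFGS matrices (their Proposition 7 and Remarks 4–5) so that

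$$\nu I\preceq H^k\preceq MI\qquad\text{for some }0<\nu\le M.\tag{8}$$

Their Theorem 1 states that mOWL-QN has a limit point and that all its limit points lie in $\mathcal X^*$. Throughout, we write

$$\kappa=\frac M\nu,\qquad \rho=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2.\tag{9}$$

### 2.2. Limitations of the Existing Convergence Analysis

First, the existing proof argues by contradiction and yields no rate.

Second, mOWL-QN need not converge superlinearly even with exact curvature information. The next proposition covers the parameters used in the experiments of Gong & Ye.

**Proposition 1.** *Let $\alpha_0=1$, $\beta<3/4$, $\gamma\le1/2$ and $\epsilon>0$. There are a strongly convex quadratic $l$ on $\mathbb R^2$ and a starting point for which mOWL-QN with $H^k=(\nabla^2l)^{-1}$ satisfies $\|x^{k+1}-x^*\|=\sqrt{1-\beta}\,\|x^k-x^*\|>0$ for all $k$, where $x^*$ is the minimizer.*

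Third, although the alignment causes this behavior, it cannot simply be deleted. We call *unaligned OWL-QN* (uOWL-QN) the method that uses $x^k(\alpha)=\pi(x^k+\alpha H^kv^k;\xi^k)$ with test (5). It includes the reduced directions $(B^k_{\mathcal F\mathcal F})^{-1}v^k_{\mathcal F}$ of Byrd et al. (2013), which correspond to a block diagonal $H^k$.

**Proposition 2.** *Let $\beta\le\rho$. For every $\alpha_0$ and $\gamma$, there are a strongly convex quadratic $l$ on $\mathbb R^2$ and a starting point such that $H^k=(\nabla^2l)^{-1}$ satisfies (8) and uOWL-QN converges to a point that is not a minimizer.*

Both propositions are proved in Section 4.

## 3. Convergence Analysis for dOWL-QN

We omit the index $k$ when discussing a single iteration. Let $d$ be a direction with $v^Td>0$. Define

$$\mathcal P=\{i:v_id_i>0\},\qquad z(\alpha)=\pi(x+\alpha d;\xi)-x,$$

$$A=\sum_{i\in\mathcal P}v_id_i,\qquad a(\alpha)=\sum_{i\in\mathcal P}v_iz_i(\alpha),\qquad \tau(\alpha)=\frac{a(\alpha)}{\alpha A}.\tag{10}$$

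Thus $\tau(\alpha)$ is the fraction of the downhill components' first-order gain that survives the projection. For $\omega\in[0,1]$, consider the trial point

$$x_i(\alpha)=\begin{cases}x_i+z_i(\alpha),&i\in\mathcal P,\\ x_i+\omega z_i(\alpha),&i\notin\mathcal P.\end{cases}\tag{11}$$

The choice $\omega=0$ gives OWL-QN, and $\omega=1$ gives uOWL-QN. We propose $\omega=\tau(\alpha)$.

**Algorithm 1** dOWL-QN: damped Orthant-Wise Quasi-Newton

1. Choose $x^0$, $\alpha_0>0$ and $\beta,\gamma\in(0,1)$. Repeat steps 2–4 for $k=0,1,\dots$.
2. Compute $v^k$ and $\xi^k$, and stop if $v^k=0$.
3. Compute a direction $d^k$ with $(v^k)^Td^k>0$, for example $H^kv^k$ by L-BFGS.
4. Backtrack on the points (11) with $\omega=\tau(\alpha)$ until (5) holds, and let $x^{k+1}$ be the accepted point.

**Remark 1.** *Damping costs $O(n)$ operations per trial and introduces no parameter. If the projection shortens no downhill component, then $\tau(\alpha)=1$ and the projected quasi-Newton step is used unchanged.*

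For dOWL-QN, our global analysis needs only the following consequence of (8):

$$v^Td\ge\nu\|v\|^2,\qquad\|d\|\le M\|v\|.\tag{12}$$

We treat three settings together:

- **(a)** dOWL-QN under (12), with any $\beta$;
- **(b)** uOWL-QN under (8), with $\beta>\rho$;
- **(c)** mOWL-QN under (8), with any $\beta$ and $\epsilon$.

### 3.1. Properties of the Line Search

We begin with elementary properties of (11). Put

$$q(\alpha)=v^T(x(\alpha)-x),\qquad\mathcal T(\alpha)=\{i\in\mathcal P:x_iv_i<0,\ \alpha|d_i|\ge|x_i|\}.$$

**Proposition 3.** *Let $v^Td>0$, and let $\omega\in[0,1]$ possibly depend on $\alpha$.*

*(i) We have $x(\alpha)\in\mathcal O$ and $\|x(\alpha)-x\|\le\alpha\|d\|$. The function $a$ is continuous and nondecreasing, $0<\tau(\alpha)\le1$, and*

$$(1-\tau(\alpha))A\le\sum_{i\in\mathcal T(\alpha)}v_id_i\le\|v_{\mathcal T(\alpha)}\|\|d\|,\tag{13}$$

$$q(\alpha)\ge a(\alpha)-\omega\alpha(A-v^Td).\tag{14}$$

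*(ii) Test (5) is equivalent to*

$$D(x(\alpha),x)\le(1-\gamma)q(\alpha),\tag{15}$$

*and it holds for all small $\alpha$. An accepted step satisfies $\Delta\ge\gamma q(\alpha)\ge0$ and $\|y\|^2\le2L\Delta/\gamma$.*

*(iii) If $d=Hv$ and $H$ satisfies (8), then $A-v^Td\le\rho A$.*

**Proof** (i) Each $z_i(\alpha)$ lies between $0$ and $\alpha d_i$, and $|z_i(\alpha)|$ is continuous and nondecreasing. For $i\in\mathcal P$ it is nonzero, and it equals $\alpha d_i$ unless $i\in\mathcal T(\alpha)$. This gives the claims on $a$ and $\tau$, as well as (13). Each $x_i(\alpha)$ lies between $x_i$ and $x_i+z_i(\alpha)$, which gives the claims on $x(\alpha)$. For $i\notin\mathcal P$ we have $v_iz_i(\alpha)\ge\alpha v_id_i$, which gives (14).

(ii) The equivalence follows from (3). For small $\alpha$, the set $\mathcal T(\alpha)$ is empty, so $q(\alpha)\ge\alpha v^Td$. The left side of (15) is at most $L\alpha^2\|d\|^2/2$, so (15) holds for small $\alpha$. The remaining claims follow from (4), (5) and (15).

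(iii) We use the Kantorovich inequality. From $(MI-H)(H-\nu I)\succeq0$ we get

$$2\sqrt{M\nu}\,\|v\|\|d\|\le\|d\|^2+M\nu\|v\|^2\le(M+\nu)v^Td.$$

With $Z=A-v^Td$, it follows that

$$A+Z=\sum_i|v_id_i|\le\frac{\kappa+1}{2\sqrt\kappa}(A-Z).$$

Rearranging gives $Z\le\rho A$. ∎

We next show that a step with a small decrease must move a substantial set of coordinates to zero or across it. Let

$$\mathcal T^k=\{i:x_i^kv_i^k<0,\ x_i^kx_i^{k+1}\le0\}.$$

**Proposition 4.** *In each of the settings (a)–(c), there are $b,c>0$ and $\theta\in(0,1/2]$ such that every iteration satisfies $\|y^k\|^2\le b\Delta_k$ and*

$$\Delta_k\ge c\|v^k\|^2\qquad\text{or}\qquad\|v^k_{\mathcal T^k}\|\ge\theta\|v^k\|.\tag{16}$$

*The constants depend only on $L,\nu,M,\alpha_0,\beta,\gamma$ and, in setting (c), on $\epsilon/V$.*

**Proof** *Settings (a) and (b).* Proposition 3 gives $b=2L/\gamma$. Put $\chi=1$ in (a) and $\chi=1-\rho/\beta$ in (b). Let $\alpha$ be the accepted step, so that $\mathcal T(\alpha)\subseteq\mathcal T^k$. Note that $A\ge v^Td\ge\nu\|v\|^2$. We distinguish two cases.

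(1) If $\tau(\alpha)<1-\chi/2$, then (13) gives the second alternative in (16) with $\theta=\chi/(2\kappa)$.

(2) Otherwise, $a(\alpha')\ge a(\alpha)\ge(1-\chi/2)\alpha A$ for $\alpha'\in\{\alpha,\alpha/\beta\}$. In setting (a), inequality (14) with $\omega=\tau(\alpha')$ gives

$$q(\alpha')\ge a(\alpha')\,v^Td/A\ge\alpha v^Td/2.$$

In setting (b), inequality (14) and Proposition 3(iii) give

$$q(\alpha')\ge(1-\chi/2-\rho/\beta)\alpha A=\chi\alpha A/2.$$

In both settings, $q(\alpha')\ge\chi\alpha\nu\|v\|^2/2$. If $\alpha\ne\alpha_0$, then $\alpha/\beta$ violated (15), and (4) yields $LM^2\alpha^2/\beta^2>(1-\gamma)\chi\alpha\nu$. Since $\Delta\ge\gamma q(\alpha)$, the first alternative holds with

$$c=\frac{\gamma\chi\nu}2\min\left\{\alpha_0,\frac{(1-\gamma)\chi\beta^2\nu}{LM^2}\right\}.$$

*Setting (c), QN-step.* Let

$$\bar\alpha=\min\left\{\frac1M,\frac{\epsilon}{MV},\frac{2(1-\gamma)\nu}{LM^2}\right\}.$$

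For $\alpha\le\bar\alpha$ we have $\alpha|d_i|\le\min(\|v\|,\epsilon)$. The switching rule then makes $\mathcal T(\alpha)$ empty, so $q(\alpha)\ge\alpha v^Td$, and (3) and (4) imply (6). The accepted step therefore satisfies $\alpha\ge\min(\alpha_0,\beta\bar\alpha)$ and $\Delta\ge\gamma\alpha\nu\|v\|^2$. This is the first alternative. Moreover,

$$\|y\|^2\le L^2\alpha^2M^2\|v\|^2\le L^2\alpha_0M^2\Delta/(\gamma\nu).$$

*Setting (c), GD-step.* Test (7) holds for $\alpha\le(1-\gamma)/L$ (Gong & Ye, 2015, Supplement C). The accepted step thus satisfies $\alpha\ge\min(\alpha_0,\beta(1-\gamma)/L)$. By (7), $\|y\|^2\le L^2\|s\|^2\le2L^2\alpha_0\Delta/\gamma$. The soft-thresholding formula gives $s_i=\alpha v_i$ for $i\notin\mathcal T^k$. Hence either $\|v_{\mathcal T^k}\|\ge\|v\|/2$ or $\Delta\ge\frac38\gamma\alpha\|v\|^2$.

Taking the worse constants of the two kinds of step completes the proof. ∎

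### 3.2. Global Convergence Proof

To turn the second alternative in (16) into progress, we double the weight of coordinates that are being pushed toward zero. Define

$$W_k^2=\sum_{i:\,x_i^kv_i^k<0}4(v_i^k)^2+\sum_{i:\,x_i^kv_i^k\ge0}(v_i^k)^2,$$

so that $\|v^k\|\le W_k\le2\|v^k\|$. With the constants of Proposition 4, put

$$\delta=\frac{\theta^2}4,\qquad K=2\sqrt b+\frac{2\delta}{\sqrt c},\qquad\eta=\frac\delta{K^2},\qquad E_k=f(x^k)-f^*+\eta W_k^2.$$

**Proposition 5.** *In each of the settings (a)–(c),*

$$E_{k+1}\le E_k-\delta\eta W_k^2.\tag{17}$$

**Proof** For $g\in\mathbb R$ and $\varsigma=\pm1$, define

$$w(0,g)=\max(|g|-\lambda,0),\qquad w(\varsigma,g)=\max\{2(\varsigma g+\lambda),-(\varsigma g+\lambda)\}.$$

These functions are 2-Lipschitz in $g$, and $W_k$ is the norm of the vector with entries $w(\sigma(x_i^k),\nabla_il(x^k))$.

We first change the signs while holding the gradient fixed. Write $g=\nabla_il(x^k)$, $\varsigma=\sigma(x_i^k)$ and $\varsigma'=\sigma(x_i^{k+1})$, and suppose that $\varsigma'\ne\varsigma$.

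If $\varsigma'\neq0$, then $\varsigma'g+\lambda<0$. For a step within $\mathcal O^k$, this follows from (2), because $x_i^k=0$ and $\varsigma'=\sigma(v_i^k)$. For a GD-step, it follows from $0<\varsigma'x_i^{k+1}=\varsigma'x_i^k-\alpha(\varsigma'g+\lambda)$ and $\varsigma'x_i^k\le0$. Thus, whether or not $\varsigma'=0$,

$$w(\varsigma',g)=w(0,g)\le|v_i^k|\le w(\varsigma,g).$$

For $i\in\mathcal T^k$, the sign does change and $w(\varsigma,g)=2|v_i^k|$. Changing the gradient next, we obtain

$$W_{k+1}\le\left(W_k^2-3\|v^k_{\mathcal T^k}\|^2\right)^{1/2}+2\|y^k\|.\tag{18}$$

Under the second alternative in (16), the square root is at most $(1-\delta)W_k$. Under the first, it is at most $W_k\le(1-\delta)W_k+2\delta\sqrt{\Delta_k/c}$. In both cases,

$$W_{k+1}\le(1-\delta)W_k+K\sqrt{\Delta_k}.\tag{19}$$

Convexity of the square gives $W_{k+1}^2\le(1-\delta)W_k^2+K^2\Delta_k/\delta$. Multiplying by $\eta$ proves (17). ∎

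We can now state the global result.

**Theorem 1.** *In each of the settings (a)–(c), the following hold.*

*(i) For all $k\ge1$,*

$$f(x^k)-f^*+\eta\|v^k\|^2\le E_k\le\max\left\{\frac{8R^2}{\delta\eta k},\ \exp(-\delta k/4)\,E_0\right\}.$$

*In particular, $v^k\to0$, the iterates have a limit point, and all their limit points are minimizers.*

*(ii) If $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,\mathcal X^*)^2$ on $\mathcal L$ for some $\mu>0$, then*

$$E_{k+1}\le\left(1-\frac{\delta\eta\mu}{2+\eta\mu}\right)E_k.$$

*The condition in setting (b) is exact: uOWL-QN satisfies $f(x^k)\to f^*$ for all problems (1), all starting points and all matrices obeying (8) if and only if $\beta>\rho$.*

**Proof** (i) The iterates remain in $\mathcal L$, and convexity gives

$$f(x^j)-f^*\le\|v^j\|\operatorname{dist}(x^j,\mathcal X^*)\le RW_j.\tag{20}$$

Each iteration $j$ falls into one of two cases.

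(1) If $\eta W_j^2\ge E_j/2$, then (17) gives $E_{j+1}\le(1-\delta/2)E_j$.

(2) Otherwise, $f(x^j)-f^*>E_j/2$, so $W_j>E_j/(2R)$. Then (17) gives $1/E_{j+1}\ge1/E_j+\delta\eta/(4R^2)$.

One case occurs at least $k/2$ times among the first $k$ iterations. Since $E_j$ is nonincreasing, the bound follows. Compactness of $\mathcal L$ and continuity of $f$ give the claims on limit points.

(ii) Quadratic growth and (20) imply

$$f(x^k)-f^*\le2\|v^k\|^2/\mu.\tag{21}$$

Hence $E_k\le(2/\mu+\eta)W_k^2$, and (17) gives the claim.

The final statement follows from (i) and Proposition 2. ∎

**Remark 2.** *The obstacle described in Remark 2 of Gong & Ye is a coordinate that is arbitrarily small but nonzero. Setting it to zero barely changes $f$, but its contribution to (18) does not depend on its size. The proof for setting (a) works for any $\omega\in[0,\tau(\alpha)]$. In settings (a) and (b), the constants $\delta$ and $\eta$ are independent of $n$ and $\lambda$.*

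**Remark 3.** *For $\beta=1/2$, the condition $\beta>\rho$ reads $\kappa<17+12\sqrt2\approx34$. When the condition fails, randomizing the first trial step restores convergence almost surely (Supplement A).*

### 3.3. Superlinear Convergence Proof

We now specify the direction in Algorithm 1. Let $B^0$ be any symmetric positive definite matrix. If $(s^k)^Ty^k>0$, set

$$B^{k+1}=B^k-\frac{B^ks^k(s^k)^TB^k}{(s^k)^TB^ks^k}+\frac{y^k(y^k)^T}{(s^k)^Ty^k},\tag{22}$$

and otherwise set $B^{k+1}=B^k$. With $\mathcal F=\mathcal F^k$, let $\hat d^k_{\mathcal F}=(B^k_{\mathcal F\mathcal F})^{-1}v^k_{\mathcal F}$, and let $\hat d^k$ vanish outside $\mathcal F$.

Fix any $0<\nu\le1\le M$. Call iteration $k$ *exempt* if $\|v^k\|\le\|v^0\|/(k+1)^2$, and take

$$d^k=\begin{cases}\hat d^k,&\text{if }k\text{ is exempt or }\hat d^k\text{ satisfies (12)},\\ v^k,&\text{otherwise.}\end{cases}\tag{23}$$

Zhang et al. (2020) use a similar residual schedule for Anderson acceleration. Rule (23) never alters the BFGS matrices, and we assume no bound on them.

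We use the following result, which does not restrict how the steps are generated.

**Proposition 6** (Byrd & Nocedal, 1989, Theorem 3.2). *Let $B^k$ be generated by (22) from a symmetric positive definite matrix, with $(s^k)^Ty^k>0$ for all $k$. Suppose that $\sum_k\|y^k-\tilde Gs^k\|/\|s^k\|<\infty$ for a symmetric positive definite $\tilde G$. Then $\|B^k\|$ and $\|(B^k)^{-1}\|$ are bounded, and $\|(B^k-\tilde G)s^k\|/\|s^k\|\to0$.*

This is the condition of Dennis & Moré (1974) along the steps actually taken. Without strict complementarity, the projection may remain active indefinitely, so these steps need not be parallel to $\hat d^k$. Step 5 below overcomes this difficulty.

**Theorem 2.** *Run dOWL-QN with (22) and (23) from any $x^0$.*

*(i) For every problem (1), $f(x^k)-f^*=O(1/k)$, and all limit points are minimizers.*

*(ii) Let $\alpha_0=1$ and $\gamma<1/2$. Suppose that $l$ has a Lipschitz Hessian near a minimizer $x^*$, and that $\nabla^2l(x^*)_{\mathcal J\mathcal J}\succ0$ for $\mathcal J=\{i:|\nabla_il(x^*)|=\lambda\}$. Then either the algorithm stops at $x^*$, or it eventually always uses $\hat d^k$ with unit step and*

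$$\lim_{k\to\infty}\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}=0.$$

**Proof** (i) By Proposition 3, the algorithm is well defined and $f(x^k)$ is nonincreasing. Consider the iterations $j$ with $\lfloor k/2\rfloor\le j<k$.

If one of them is exempt, then (20) gives $f(x^k)-f^*\le4R\|v^0\|/k^2$. Otherwise all of them satisfy (12), and Theorem 1(i) applies to this stretch of iterations, with initial value $E_{\lfloor k/2\rfloor}\le f(x^0)-f^*+4\eta V^2$. This proves (i).

We also have $\liminf_k\|v^k\|=0$. Indeed, either infinitely many iterations are exempt, or Theorem 1 applies from some iteration on.

(ii) Assume that the sequence is infinite. Write $g^*=\nabla l(x^*)$, $G=\nabla^2l(x^*)$ and $e^k=x^k-x^*$. Obtain $\tilde G$ from $G$ by adding $1$ to the diagonal entries outside $\mathcal J$. Since $G\succeq0$ and $G_{\mathcal J\mathcal J}\succ0$, we have $\tilde G\succ0$. The two matrices agree on vectors supported in $\mathcal J$.

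*Step 1: the errors are summable.* Optimality gives $|g_i^*|\le\lambda$ and $\lambda|x_i^*|+g_i^*x_i^*=0$. Hence

$$f(x)-f^*=D(x,x^*)+\sum_i(\lambda|x_i|+g_i^*x_i).\tag{24}$$

Every summand is nonnegative. For $i\notin\mathcal J$ we have $x_i^*=0$, and the summand is at least $(\lambda-|g_i^*|)|x_i|\ge x_i^2/2$ near $x^*$. Thus

$$f(x^*+e)-f^*\ge\tfrac12e^T\tilde Ge+o(\|e\|^2).$$

By convexity, $x^*$ is the unique minimizer and quadratic growth holds on the compact set $\mathcal L$. Repeating the argument of (i) with (21) and Theorem 1(ii) gives $f(x^k)-f^*=O(k^{-4})$. Therefore $\|e^k\|=O(k^{-2})$.

*Step 2: wrong signs disappear.* Call $\varsigma=\pm1$ *admissible* for $i$ if $\lambda+\varsigma g_i^*=0$. Let $\mathcal C$ be the set of points whose nonzero coordinates all have admissible signs. Let $\zeta$ be the smallest positive number among the $\lambda\pm g_i^*$. For large $k$, every inadmissible sign satisfies $\lambda+\varsigma\nabla_il(x^k)>\zeta/2$. By (2), this has two consequences.

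- If $x^k\notin\mathcal C$, then $\|v^k\|>\zeta/2$.
- If $x^k\in\mathcal C$, then every nonzero $\xi_i^k$ is admissible. Indeed, when $x_i^k=0$ we have $\lambda+\xi_i^k\nabla_il(x^k)=-|v_i^k|<0$. Hence $x^{k+1}\in\mathcal O^k\subseteq\mathcal C$.

Since $\liminf_k\|v^k\|=0$, the iterates eventually enter $\mathcal C$ and stay there. For all large $k$, it follows that $\mathcal F=\mathcal F^k\subseteq\mathcal J$, that $x^*\in\mathcal O^k$, and that $e^k$ is supported in $\mathcal F$. Equations (2) and (24) then give

$$v^k_{\mathcal F}=-(\nabla l(x^k)-g^*)_{\mathcal F}=-(\tilde Ge^k)_{\mathcal F}+O(\|e^k\|^2),\tag{25}$$

$$\|v^k\|\le L\|e^k\|,\qquad f(x^k)-f^*\le\tfrac L2\|e^k\|^2.\tag{26}$$

We do not claim that $\mathcal F^k$ becomes constant.

*Step 3: the matrices change slowly.* We have $s^k\ne0$ because $a(\alpha)>0$. For large $k$, the step $s^k$ is supported in $\mathcal J$, so

$$\|y^k-\tilde Gs^k\|=O\big((\|e^k\|+\|e^{k+1}\|)\|s^k\|\big).$$

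In particular, $(s^k)^Ty^k>0$. By Step 1, Proposition 6 applies from some index on. Both $B^ks^k$ and $y^k$ then equal $\tilde Gs^k+o(\|s^k\|)$. The two rank-one terms in (22) therefore differ by $o(1)$, and

$$\|B^{k+1}-B^k\|\to0.\tag{27}$$

*Step 4: the errors decay geometrically from every late iterate.* The matrices $B^k$ and their inverses are bounded. Hence all directions, including those at exempt iterations, satisfy (12) with some fixed constants $\nu',M'$. Apply Theorem 1(ii) with these constants. By (26) and quadratic growth, the corresponding $E_k$ lies between two positive multiples of $\|e^k\|^2$. Thus there are $C>0$ and $\vartheta\in(0,1)$ such that

$$\|e^{k+j}\|\le C\vartheta^j\|e^k\|\qquad\text{for all large }k\text{ and all }j\ge0.\tag{28}$$

By (26), all late iterations are exempt, so $d^k=\hat d^k$.

*Step 5: the matrices become accurate along the error.* We have $e^k=-\sum_{j\ge0}s^{k+j}$, and (28) gives $\|s^{k+j}\|\le2C\vartheta^j\|e^k\|$. Therefore

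$$\frac{\|(B^k-\tilde G)e^k\|}{\|e^k\|}\le2C\sum_{j\ge0}\vartheta^j\left(\|B^k-B^{k+j}\|+\frac{\|(B^{k+j}-\tilde G)s^{k+j}\|}{\|s^{k+j}\|}\right).$$

The expression in parentheses is uniformly bounded. For each fixed $j$, it tends to zero by (27) and Proposition 6. By dominated convergence, the whole sum tends to zero.

Put $r^k=d^k+e^k$, which is supported in $\mathcal F$. By (25),

$$B^k_{\mathcal F\mathcal F}r^k_{\mathcal F}=\big((B^k-\tilde G)e^k\big)_{\mathcal F}+O(\|e^k\|^2).$$

Hence $\|r^k\|=o(\|e^k\|)$.

*Step 6: the unit step is accurate and is accepted.* We omit $k$. Since $x^*\in\mathcal O$ and the projection is nonexpansive, $\|x+z(1)-x^*\|\le\|r\|$. It follows that $\|z(1)-d\|\le2\|r\|$. By (25), $A\ge v^Td=e^T\tilde Ge+o(\|e\|^2)$. Together with (26), this gives

$$1-\tau(1)\le\frac{2\|v\|\|r\|}A=O\left(\frac{\|r\|}{\|e\|}\right).$$

Consequently,

$$\|x(1)-x^*\|\le\|r\|+(1-\tau(1))\|d\|=O(\|r\|)=o(\|e\|).$$

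Thus $x(1)-x=-e+o(\|e\|)$, and

$$q(1)=e^T\tilde Ge+o(\|e\|^2),\qquad D(x(1),x)=\tfrac12e^T\tilde Ge+o(\|e\|^2).$$

Since $\gamma<1/2$, test (15) holds at $\alpha=1$ for all large $k$. Hence $\|e^{k+1}\|=o(\|e^k\|)$. ∎

**Remark 4.** *Theorem 2 allows $x_i^*=0$ for indices in $\mathcal J$, and it allows a singular Hessian. For the Lasso, its hypothesis says that the columns indexed by $\mathcal J$ are linearly independent. The superlinear rate uses full-memory BFGS and one linear solve on the free set per iteration. For limited memory, we claim only the rates of Theorem 1.*

## 4. Examples

Both examples use a loss

$$l(x)=\tfrac12(x-u)^TG(x-u)-\lambda(x_1+x_2),\qquad G\succ0.$$

Up to a constant, this is a least-squares loss. On the nonnegative quadrant, $f(x)=\frac12(x-u)^TG(x-u)$.

**Proof of Proposition 1** Let $t=\sqrt{1-\beta}\in(1/2,1)$, and choose $c_0$ with $\max\{t,1/(2t)\}<c_0<1$. Take

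$$G=\begin{pmatrix}1&-c_0\\-c_0&1\end{pmatrix},\qquad u=x^*=(1+\epsilon,1+\epsilon)^T.$$

Suppose that $x-u=h(1,t)^T$ with $h>0$. Both coordinates of $x$ exceed $\epsilon$, so a QN-step is taken. We have $v=-h(1-c_0t,\,t-c_0)^T$ and $d=-h(1,t)^T$. The aligned direction is therefore $p=(-h,0)^T$.

The trial $\alpha=1$ increases $f$ by $h^2(2c_0t-1)/2$ and is rejected. The trial $\alpha=\beta$ gives the error $th(t,1)^T$ and the value $(1-\beta)f(x)$. Since $v^Td=2f(x)$ and $\gamma\le1/2$, it passes (6).

The new error is the old one with its coordinates swapped and multiplied by $t$. By symmetry, the same argument applies at every iteration. ∎

On this example, dOWL-QN with the same matrix reaches $x^*$ in one step.

**Proof of Proposition 2** Let $r=\sqrt\rho\in(0,1)$ and $h=\sqrt{M\nu}$. Take

$$H=\frac h{1-r^2}\begin{pmatrix}1+r^2&-2r\\-2r&1+r^2\end{pmatrix},\qquad G=H^{-1},\qquad u=h(-1,3)^T.$$

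The eigenvalues of $H$ are $h(1+r)/(1-r)=M$ and $h(1-r)/(1+r)=\nu$. For $\bar v=(-1,-r)^T$ and $\bar d=h(-1,r)^T$, we have $H\bar v=\bar d$.

Choose steps $\alpha^k$ recursively from the grid $\{\alpha_0\beta^m:m\ge0\}$ so that

$$\alpha^0\le\min\{1/4,1-\gamma\},\qquad\alpha^{k+1}\le\min\left\{\frac{\alpha^k}2,\frac{\nu\rho(\alpha^k)^2}{4h}\right\}.$$

Put $t_k=\prod_{j\ge k}(1-\alpha^j)^{-1}\in(1,2]$ and

$$x^k=u-t_k\bar d=h(t_k-1,\,3-rt_k)^T.$$

We show that uOWL-QN generates this sequence. Both coordinates of $x^k$ are positive, $v^k=t_k\bar v$ and $d^k=t_k\bar d$. Along $d^k$, the second coordinate increases, and the first reaches zero at $\tilde\alpha=1-1/t_k$. This step satisfies

$$\alpha^k<\tilde\alpha\le\sum_{j\ge k}\alpha^j\le\alpha^k+2\alpha^{k+1}.$$

Every trial step larger than $\alpha^k$ satisfies $\alpha\ge\alpha^k/\beta$, and hence $\rho\alpha\ge\alpha^k$. For such a step,

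$$q(\alpha)=t_k^2h\big(\min(\alpha,\tilde\alpha)-\rho\alpha\big)\le2t_k^2h\alpha^{k+1}\le\tfrac12t_k^2\nu\rho(\alpha^k)^2.$$

Using $G\succeq I/M$ and the second coordinate of the step, we also have

$$D(x^k(\alpha),x^k)\ge\frac{(\alpha t_khr)^2}{2M}=\tfrac12t_k^2\nu\rho\alpha^2>\max\{q(\alpha),0\}.$$

Thus the trial violates (15), and by (3) it even increases $f$.

At $\alpha=\alpha^k$ the projection is inactive, and $D(x^k(\alpha),x^k)=\alpha q(\alpha)/2$. Hence (15) holds, and the next iterate is $u-(1-\alpha^k)t_k\bar d=x^{k+1}$.

Finally, $t_k\to1$, so $x^k\to h(0,3-r)^T$. At this point $\partial f/\partial x_2=r\ne0$, so it is not a minimizer. ∎

## 5. Conclusions

We have given explicit convergence rates for mOWL-QN and found the exact backtracking threshold above which its alignment and gradient steps can both be removed. Damping the uphill components removes the threshold. With BFGS updates, it also yields Q-superlinear convergence without strict complementarity, which mOWL-QN can fail to achieve even with the exact Hessian.

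Several questions remain. First, we have not optimized the dependence of the rates on $\kappa$. Second, our results are theoretical, and dOWL-QN should be tested on large data sets. Third, it would be useful to know whether the fallback direction in (23) can be removed for strongly convex losses.

## Supplementary Material

### A. Randomized Backtracking for uOWL-QN

In Proposition 2, the trial steps always miss the short interval of acceptable steps that would set a coordinate to zero. A random shift of the grid prevents this.

**Proposition 7.** *Let $\beta\le\rho$. Run uOWL-QN under (8) with trial steps $\alpha_0\beta^{U_k+m}$, $m\ge0$, where $U_k$ is uniform on $[0,1)$ and independent of the history, including $H^k$. Then $\mathbb Ef(x^k)-f^*=O(1/k)$, and almost surely all limit points are minimizers.*

**Proof** Fix an iteration and condition on its history. Put $r=\sqrt\rho$ and $\chi=1-r$. Let $\alpha^\dagger$ be the smallest $\alpha$ with $\sum_{i\in\mathcal T(\alpha)}v_id_i\ge\chi A/2$, or $\infty$ if there is none. If the accepted step is at least $\alpha^\dagger$, then (13) gives the second alternative in (16) with $\theta=\chi/(2\kappa)$.

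By (13) and continuity, $\tau(\alpha)\ge1-\chi/2$ for $\alpha\le\alpha^\dagger$. For $\alpha\le\alpha^\dagger/r$, Proposition 3 therefore gives

$$q(\alpha)\ge a(r\alpha)-\alpha\rho A\ge r\chi\alpha A/2.$$

Let $\hat\alpha=\min\{\alpha_0,(1-\gamma)r\chi\nu/(LM^2)\}$. By (4) and (15), every $\alpha\le\min(\hat\alpha,\alpha^\dagger/r)$ passes the test. There are two cases.

(1) If $\alpha^\dagger/r\ge\hat\alpha$, the accepted step exceeds $\beta\hat\alpha$. Either it is at least $\alpha^\dagger$, or the first alternative in (16) holds with $c=\gamma r\chi\beta\hat\alpha\nu/2$.

(2) Otherwise, the grid meets $[\alpha^\dagger,\alpha^\dagger/r]$ with probability $p=\log r/\log\beta\in(0,1/2]$. In that event, the accepted step is at least $\alpha^\dagger$.

Thus the indicator $I_k$ of (16) has conditional mean at least $p$. Define $\delta$ and $K$ as in Section 3.2, with $b=2L/\gamma$. Inequality (18) always holds, and (19) holds when $I_k=1$. Hence

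$$W_{k+1}\le(1-\delta I_k)W_k+K\sqrt{\Delta_k}.$$

With $t=p\delta/2$, Young's inequality gives

$$W_{k+1}^2\le(1+t)(1-\delta I_k)W_k^2+(1+1/t)K^2\Delta_k.$$

Now define $E_k$ using $\eta=t/((1+t)K^2)$. Since $(1+t)(1-2t)\le1-t$,

$$\mathbb E[E_{k+1}\mid\text{history}]\le E_k-t\eta W_k^2.$$

We always have $E_k\le\bar E:=f(x^0)-f^*+4\eta V^2$. The two cases in the proof of Theorem 1 show that $\eta W_k^2\ge E_k^2/\Gamma$, where $\Gamma=\max\{2\bar E,4R^2/\eta\}$. By Jensen's inequality,

$$\mathbb EE_{k+1}\le\mathbb EE_k-t(\mathbb EE_k)^2/\Gamma,$$

so $\mathbb EE_k\le\Gamma/(tk)$. Since $f(x^k)$ is nonincreasing, it converges to $f^*$ almost surely. ∎
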